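# Ensembles of Arbitrarily Many Learners: Exact Asymptotics for Convex Losses without a Data Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loureiro, Gerbelot, Refinetti, Sicuro and Krzakala determined the limiting joint law of a fixed number $K$ of convex learners trained on correlated Gaussian covariates. We prove a finite-size theorem whose error does not depend on $K$. It allows non-Gaussian features, and learners coupled through both the loss and the penalty. For random features it holds on a deterministic dataset with arbitrary labels, and it identifies the ensemble with a family of kernel machines having randomised priors. For correlated learners with $p$ units each, the error is governed by $\chi^2/p$, where $\chi$ measures how many learners share their randomness. A counterexample shows that the threshold $\chi\asymp\sqrt p$ is sharp up to logarithms. We also prove that the fixed-point equations have a solution and determine a unique law.

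## 1 Introduction

Two runs of a learning procedure on the same data rarely return the same predictor. Ensembles put this variability to use: their average reduces the error, and their spread measures uncertainty. Both uses depend on the joint law of the learners.

Loureiro et al. (2022) computed this law for generalised linear models with convex losses. Their main theorem keeps the number of learners fixed, takes Gaussian covariates labelled by a teacher, and gives no rate. Its proof assumes uniqueness of the fixed point, and random features are reached through the Gaussian equivalence principle. Here we ask how large the ensemble can be, and how little needs to be known about the data.

### 1.1 Setting

Let $x_1,\dots,x_N\in\mathbb R^d$ be the rows of a deterministic matrix $X$. The first $n$ are training points and the others are test points. Learner $k\in[K]$ draws independent hidden weights $\omega_{1k},\dots,\omega_{pk}\sim\mathcal N(0,I_d)$ and outputs
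$$U_k(W)=\frac1{\sqrt p}\sum_{j=1}^pW_{jk}\,\sigma(X\omega_{jk})\in\mathbb R^N.\tag{1}$$
These are the columns of $U(W)\in\mathbb H:=\mathbb R^{N\times K}$. The ensemble is trained by
$$\hat W=\arg\min_{W\in\mathbb R^{p\times K}}\Big\{L(U(W))+\frac\lambda2\|W\|^2\Big\},\qquad \hat U=U(\hat W).\tag{2}$$
A typical loss is $L(U)=\sum_{i\le n}\ell(y_i,U_{i1},\dots,U_{iK})$, but no separability is required.

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\mathsf W_2$ is the associated Wasserstein distance. We take $p\ge3$, and one parameter $\Lambda\ge2$ bounds the constants of the problem. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le(\Lambda\log p)^Cb$ for an absolute constant $C$. **No dependence on $K$ is hidden in this notation.** Put
$$\mathcal B_R=\{A\in\mathbb H:\max_k\|A_k\|\le R\sqrt p\},$$
and let $\mathcal L_R$ be the class of finite convex functions on $\mathbb H$ with all subgradients in $\mathcal B_R$. We call $L$ *smooth* if $\nabla L$ is Lipschitz. That Lipschitz constant enters none of our bounds.

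**Main contributions —**

- We obtain the joint law of all training and test predictions of (2), for every $K$, with mean squared error $\tilde O(p^{-1/16})$. There is no model for the inputs or the labels (Theorem 1).
- We deduce Gaussian equivalence for jointly trained ensembles of any size (Corollary 2).
- We treat correlated non-Gaussian features and coupled penalties, and prove existence and uniqueness for the fixed point (Theorem 3). By duality, this gives a bound free of $K$ in the Gaussian covariate model of Loureiro et al. (Corollary 4).
- Arbitrarily correlated learners are covered up to $K\approx\sqrt p$, where the description can fail (Proposition 5).

We work with strongly convex penalties and losses of bounded slope, although $\Lambda$ may grow as a small power of $p$. The least-norm solutions of degenerate problems considered by Loureiro et al. are not covered. We do not claim that the exponent $1/16$ is optimal.

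**Related works —** For a fixed number of learners, Dandi et al. (2023) proved universality of the joint statistics, and Koriyama et al. (2024) characterised bagged M-estimators through a contraction equation for their correlation. Akhtiamov et al. (2024) extended the convex Gaussian min-max theorem to independent Gaussian blocks. Ghane, Malik and Hassibi (2026) extended it to matrix variables with a fixed number of columns. Asgari, Montanari and Saeed (2025) studied matrix fixed-point equations for convex Gaussian models with a fixed number of outputs.

The closest work in method is Zhang, Louart, Tiomoko and Liao (2026), which follows Yaakoubi et al. (2026). For one learner with non-Gaussian covariates, they construct a surrogate driven by a Gaussian vector, prove that its calibration is unique, and identify the prediction scores by a cavity interpolation with Gaussian probes. For $K=1$, the dual of our surrogate is a close relative of theirs.

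For the square loss, random features on fixed data were analysed by Louart, Liao and Couillet (2018) and Jacot et al. (2020). Randomised priors are due to Osband, Aslanides and Cassirer (2018).

Our proof uses leave-one-out expansions (El Karoui et al., 2013), Lindeberg replacement with a perturbed objective (Hu and Lu, 2023), and an adaptively chosen path (Barbier and Macris, 2019). The task is to carry these out when the $K\times K$ order parameters may be much larger than the dataset.

## 2 An ensemble of random features on a fixed dataset

Let $\Gamma=\mathbb E[\sigma(X\omega)\sigma(X\omega)^\top]$ be the kernel matrix. Put $\|h\|_\Gamma^2=h^\top\Gamma^+h$ on the range of $\Gamma$, and $+\infty$ elsewhere. Given independent $Z_k\sim\mathcal N(0,\Gamma)$ and numbers $\tau_k\ge0$, $\lambda_k\ge\lambda$, define
$$U^\star=\arg\min_{U\in\mathbb H}\Big\{L(U)+\sum_{k}\frac{\lambda_k}2\|U_k-\tau_kZ_k\|_\Gamma^2\Big\}.\tag{3}$$
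The parameters are fixed by
$$p\,\tau_k^2=\mathbb E\|U_k^\star-\tau_kZ_k\|_\Gamma^2,\qquad p\,(\lambda_k-\lambda)\tau_k=\mathbb E\langle\nabla L(U^\star)_k,Z_k\rangle.\tag{4}$$

**Theorem 1 (Simplified version).** *Suppose that $\mathbb E\,\sigma(X\omega)=0$, $\mathrm{Lip}(\sigma)\|X\|_{\rm op}\le\Lambda\le p^{1/4}$, $N\le\Lambda p$ and $\lambda\ge1/\Lambda$. Let $L\in\mathcal L_\Lambda$ be smooth. For every $K\ge1$, the system (4) has a solution. The numbers $\tau_k$, $\lambda_k\tau_k$ and the law of $U^\star$ are unique. For every 1-Lipschitz $f:\mathbb H\to\mathbb R$,*
$$\frac{\mathsf W_2^2(\hat U,U^\star)}{Kp}\lesssim p^{-1/16},\qquad \frac{\mathbb E|f(\hat U)-\mathbb Ef(U^\star)|}{\sqrt{Kp}}\lesssim p^{-1/32}.\tag{5}$$

Finite width therefore has two effects, whatever the loss and however the learners are coupled. It raises the ridge from $\lambda$ to $\lambda_k$, and it recentres the penalty at a Gaussian process sample of amplitude $\tau_k$.

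Non-smooth losses in $\mathcal L_\Lambda$, such as the hinge loss, are also covered. The Moreau envelope $L_e$ is smooth, lies in $\mathcal L_\Lambda$, and satisfies $0\le L-L_e\le e\Lambda^2Kp/2$. By strong convexity, its predictions tend to $\hat U$ in $L^2$ as $e\to0$. Hence (5) holds with the surrogate of $L_e$ for all sufficiently small $e$. The same remark applies to Theorem 3.

## 3 Applications

### 3.1 Ridge regression

With independent training and the square loss, each residual has norm at most $\|y\|$. If $\|y\|\le\Lambda\sqrt p$, we may continue $\frac12\|\cdot\|^2$ linearly beyond radius $\Lambda\sqrt p$ without changing $\hat U$. Theorem 1 applies to this truncated loss.

As a consistency check, one can solve (4) for the untruncated loss. With $\Gamma_0$ the training block of $\Gamma$, one finds $\lambda_k=\tilde\lambda$ and $\tau_k=\tau$, where
$$\tilde\lambda=\lambda+\frac{\tilde\lambda}p\operatorname{tr}\Gamma_0(\Gamma_0+\tilde\lambda)^{-1},\qquad \tau^2=\frac{y^\top\Gamma_0(\Gamma_0+\tilde\lambda)^{-2}y}{p-\operatorname{tr}\Gamma_0^2(\Gamma_0+\tilde\lambda)^{-2}}.$$
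The first equation defines the effective ridge of Jacot et al. (2020).

### 3.2 Binary classification

Let $\ell_0$ be the logistic loss, $\bar u=K^{-1}\sum_ku_k$, and
$$\ell(y,u)=(1-\beta)\sum_k\ell_0(yu_k)+\beta K\ell_0(y\bar u),\qquad\beta\in[0,1].$$
This passes from independent training to training of the average. Its partial derivatives are bounded by one for every $K$. By symmetry and uniqueness, (4) reduces to two scalar equations.

Suppose there are at least $p/\Lambda$ test points. By (5), the test average of any $\varphi(y,u)$ that is 1-Lipschitz for the norm $\|u\|/\sqrt K$ is predicted within $\tilde O(p^{-1/32})$. Examples are the loss of the averaged score, the soft vote $K^{-1}\sum_k\tanh u_k$, and the standard deviation across learners.

### 3.3 Gaussian equivalence

For $\zeta\sim\mathcal N(0,1)$, put $\kappa_1=\mathbb E\,\zeta\sigma(\zeta)$ and $\kappa_*^2=\mathbb E\,\sigma(\zeta)^2-\kappa_1^2$. Let $\hat U^{\rm G}$ be the predictions obtained when $\sigma(X\omega_{jk})$ is replaced by $\kappa_1X\omega_{jk}+\kappa_*z_{jk}$, with independent $z_{jk}\sim\mathcal N(0,I_N)$.

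**Corollary 2.** *In Theorem 1, suppose that $\sigma$ is odd and $\delta:=\max_{i,i'}|(XX^\top-I)_{ii'}|\le1/2$. Then, for every $K$,*
$$\frac{\mathsf W_2^2(\hat U,\hat U^{\rm G})}{Kp}\lesssim p^{-1/16}+(\delta+N\delta^3)^{1/2}.$$

For independent $x_i\sim\mathcal N(0,I_d/d)$ and $N\asymp d\asymp p$, with high probability $\|X\|_{\rm op}=O(1)$ and $\delta=O(\sqrt{\log d/d})$. The bound is then $\tilde O(p^{-1/16})$ for every choice of labels.

## 4 General features, loss and regularisation

Let $\omega,\omega_1,\dots,\omega_p$ be independent standard Gaussian vectors in $\mathbb R^D$. Let $\phi:\mathbb R^D\to\mathbb H$ be centred, and let $m_j\in\mathbb H$ be deterministic. Unit $j$ carries a weight vector $w_j\in\mathbb R^K$, the $j$th row of $W$. Define
$$B_j(\omega)w=\frac{(m_j+\phi(\omega))\operatorname{diag}(w)}{\sqrt p},\qquad U(W)=\sum_jB_j(\omega_j)w_j,$$
$$J(W)=L(U(W))+\sum_jr_j(w_j),\qquad\hat W=\arg\min J,\qquad\hat U=U(\hat W).\tag{6}$$

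**Assumptions —**

- **(A1)** $N\le\Lambda p$. Each column $\phi_k$ is $\Lambda$-Lipschitz, and each column $m_{jk}$ has norm at most $\Lambda$. The whole map $\phi$ is $\sqrt\chi$-Lipschitz, with $1\le\chi\le\sqrt p$.
- **(A2)** $L\in\mathcal L_\Lambda$ is smooth.
- **(A3)** Each $r_j$ is proper, closed and $\Lambda^{-1}$-strongly convex, and one of the following holds:
  - **(a)** the domains of the $r_j$ lie in $[-\Lambda,\Lambda]^K$;
  - **(b)** the columns of $\phi(\omega)$ are independent, and $r_j(w)=\sum_kr_{jk}(w_k)$ with each $r_{jk}$ minimal at $0$.

The map $\phi$ is always $\Lambda\sqrt K$-Lipschitz. If the learners form independent groups of size $g$, one can take $\chi=\Lambda^2g$, whatever the number of groups.

Let $\Sigma$ be the covariance of $\phi(\omega)$, with blocks $\Sigma_{kl}=\mathbb E\,\phi_k\phi_l^\top$. For a $K\times K$ matrix $C$, let $C\odot\Sigma$ have blocks $C_{kl}\Sigma_{kl}$. Take independent $Z^1,\dots,Z^K\sim\mathcal N(0,\Sigma)$ in $\mathbb H$, and set $G(S)_k=\sum_lS_{kl}Z_k^l$.

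The order parameters are $K\times K$ matrices $Q,V\succeq0$, with $V$ diagonal in case (b). Put $G=G(Q^{1/2})\sim\mathcal N(0,Q\odot\Sigma)$. In the surrogate, each $w_j$ is a square-integrable function of $\omega$, acting through $T_jw=\mathbb E_\omega[B_j(\omega)w(\omega)]$:
$$(w_j^\star)_j=\arg\min\Big\{L\Big(G+\sum_jT_jw_j\Big)+\sum_j\mathbb E_\omega\big[r_j(w_j)+\tfrac12w_j^\top Vw_j\big]\Big\}.\tag{7}$$
Write $U^\star=G+\sum_jT_jw_j^\star$ and $A^\star=\nabla L(U^\star)$. An unsubscripted $\mathbb E$ averages over all randomness, including $\omega$. The fixed-point equations are
$$Q=\frac1p\sum_j\mathbb E[w_j^\star w_j^{\star\top}],\qquad(VQ^{1/2})_{kl}=\frac1p\mathbb E\langle A_k^\star,Z_k^l\rangle.\tag{8}$$
Finally, let $J^\star=\mathbb E[L(U^\star)+\sum_jr_j(w_j^\star)]$.

**Theorem 3.** *Assume (A1)–(A3), let $K\ge1$ be arbitrary, and put $\varepsilon=(\chi^2/p)^{1/8}$. The system (8) has a solution. The matrices $Q$, $VQ^{1/2}$ and the law of $(U^\star,w^\star)$ are unique. Moreover,*
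$$|\mathbb E\min J-J^\star|\lesssim\varepsilon Kp,\tag{9}$$
$$\mathsf W_2^2(\hat U,U^\star)+\sum_j\mathsf W_2^2\big(\hat w_j,w_j^\star(\omega)\big)\lesssim\varepsilon^{1/2}Kp,\tag{10}$$
*and every 1-Lipschitz $f:\mathbb H\to\mathbb R$ satisfies*
$$\mathbb E|f(\hat U)-\mathbb Ef(U^\star)|\lesssim\varepsilon^{1/4}\sqrt{Kp}.\tag{11}$$

### 4.1 Correlated Gaussian covariates

Exchanging units and samples gives the model of Theorem 2 of Loureiro et al. (2022). Let $(\nu_j,X_j)\in\mathbb R\times\mathbb H$, $j\le n$, be i.i.d. centred Gaussian, and let $y_j$ depend on $\nu_j$ and independent noise. Write $X_j=\nu_jc+\Sigma^{1/2}\omega_j$ with $\omega_j$ independent of $\nu_j$, and condition on all $(\nu_j,y_j)$.

Set $p=n$, $m_j=\nu_jc$ and $\phi(\omega)=\Sigma^{1/2}\omega$. For parameters $\Theta\in\mathbb H$, the vector $B_j(\omega_j)^*\Theta=(\langle X_{jk},\Theta_k\rangle/\sqrt n)_k$ contains the pre-activations of sample $j$. Let
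$$\hat\Theta=\arg\min_\Theta\Big\{\sum_j\ell(y_j,B_j(\omega_j)^*\Theta)+\rho(\Theta)\Big\}.$$

**Corollary 4.** *Assume (A1), with $\chi=\max(1,\|\Sigma\|_{\rm op})$. Let $\ell(y,\cdot)$ be convex, with $\Lambda$-Lipschitz gradient and partial derivatives bounded by $\Lambda$. Let $\rho$ be proper, closed and $\Lambda^{-1}$-strongly convex, with domain in $\mathcal B_\Lambda$. Let $(Q,V)$ solve (8) for $L=\rho^*(-\,\cdot)$ and $r_j=\ell(y_j,\cdot)^*$, and define*
$$\Theta^\star=\arg\min_\Theta\Big\{\rho(\Theta)+\langle G,\Theta\rangle+\sum_j\mathbb E_\omega\,\ell_V(y_j,B_j(\omega)^*\Theta)\Big\},$$
*where $\ell_V(y,u)=\min_v\{\ell(y,u+V^{1/2}v)+\frac12\|v\|^2\}$. Then, for every $K$,*
$$\frac{\mathsf W_2^2(\hat\Theta,\Theta^\star)}{Kn}\lesssim\Big(\frac{\chi^2}n\Big)^{1/16}.$$

Here $A^\star=-\Theta^\star$ and $w_j^\star=\nabla\ell_V(y_j,B_j^*\Theta^\star)$. Thus (8) is the finite-size counterpart of their equations for $\hat Q$ and $V$.

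### 4.2 The correlation threshold

**Proposition 5.** *There are $c>0$ and problems satisfying (A1)–(A3), with $p\to\infty$, $\Lambda=\log p$, Gaussian features and $\chi=K=\sqrt p$, for which $\mathsf W_2^2(\hat U,U^\star)\ge cKp$.*

The ratio $\chi^2/p$ in Theorem 3 therefore cannot be replaced by $\chi^a/p$ for any $a<2$. In the example, one half of the ensemble generates the targets of the other half, and the overlap matrix stays random.

## Appendix A. Proof of the main theorem

We replace the units one at a time by surrogate units. The resulting sum rule leaves the covariance of each added Gaussian free. Two choices of that covariance give matching bounds on the optimal value, and convex perturbations then identify the law. Four general lemmas are collected in Section A.5.

### A.1 A priori bounds

The Gaussian Poincaré inequality gives $\|\Sigma_{kk}\|_{\rm op}\le\Lambda^2$ and $\|\Sigma\|_{\rm op}\le\chi$. By Cauchy–Schwarz, column by column,
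$$\|T_jw\|^2\le2\Lambda^2p^{-1}\,\mathbb E_\omega\|w\|^2.\tag{12}$$
If $Q=\sum_ls_ls_l^\top$, then $Q\odot\Sigma=\sum_lD_l\Sigma D_l$, where $D_l$ multiplies column $k$ by $(s_l)_k$. Hence
$$\|Q\odot\Sigma\|_{\rm op}\le\chi\max_kQ_{kk},\qquad\operatorname{tr}(Q\odot\Sigma)\le\Lambda^3p\operatorname{tr}Q.\tag{13}$$
Let $\Phi_k$ have columns $p^{-1/2}(m_{jk}+\phi_k(\omega_j))$, so that $U_k(W)=\Phi_kW_k$. For unit vectors $a,w$, the form $a^\top\Phi_kw$ has mean at most $\Lambda$ and is $\Lambda/\sqrt p$-Lipschitz in $(\omega_j)_j$. A union bound over nets of the two spheres gives
$$\mathbb P\big(\|\Phi_k\|_{\rm op}>C\Lambda^2(1+t)\big)\le e^{-pt^2}.\tag{14}$$
With $\xi_j(\omega)=B_j(\omega)^*A^\star$, optimality in (7) reads
$$-\xi_j-Vw_j^\star\in\partial r_j(w_j^\star).\tag{15}$$

Fix $R=(\Lambda\log p)^{c_0}$, with $c_0$ a large absolute constant, and put $\mathcal D=[-R,R]^K$. Let $\Pi$ denote projection onto $\mathcal D$ for weights, and onto $\mathcal B_R$ for predictions. In both cases of (A3), $r_j(\Pi w)\le r_j(w)$.

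**Lemma 6.** *For all values of $G$ and $V$, we have $\mathbb E_\omega(w_{jk}^\star)^2\le2\Lambda^6$. At a solution of (8), each of*
$$\sum_j\mathbb E\|\hat w_j-\Pi\hat w_j\|^2,\quad\sum_j\mathbb E\|w_j^\star-\Pi w_j^\star\|^2,\quad\mathbb E\|\hat U-\Pi\hat U\|^2,\quad\mathbb E\|U^\star-\Pi U^\star\|^2$$
*is $\tilde O(K/p)$.*

*Proof.* The claims about weights are immediate in case (a), so consider case (b). For fixed $\|a\|\le\Lambda\sqrt p$, the variable $p^{-1/2}\langle m_{jk}+\phi_k(\omega),a\rangle$ is $\Lambda^2$-Lipschitz and has mean of modulus at most $\Lambda^2$. Since $V$ is diagonal, (15) gives $|w_{jk}^\star|\le\Lambda|\xi_{jk}|$. The claims for $w^\star$ follow by Gaussian concentration.

Let $W^0$ minimise $J$ subject to $W_{jk}=0$. Put $A^0=\nabla L(U(W^0))$ and $\xi^0=(\Phi_k^\top A_k^0)_j$. Convexity, and optimality of the other coordinates, give
$$0\ge J(\hat W)-J(W^0)\ge\xi^0\hat W_{jk}+\hat W_{jk}^2/(2\Lambda).$$
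Thus $|\hat W_{jk}|\le2\Lambda|\xi^0|$. Since $A^0$ is independent of $\phi_k(\omega_j)$, the same tail bound applies.

For the predictions, the domain constraint in (a), or optimality in (b), gives $\|\hat W_k\|\le\Lambda^2\sqrt p\,(1+\|\Phi_k\|_{\rm op})$. The claim for $\hat U$ follows from (14). Finally, $\|U_k^\star-G_k\|\le2\Lambda^4\sqrt p$ by (12), and $G_k$ is Gaussian with covariance at most $2\Lambda^8I_N$. ∎

### A.2 The fixed-point equations

**Existence.** Let $\mathcal F_V(x)$ be the minimum in (7) with $x$ in place of $G$. Let $w_j(x)$ be the minimisers and $A(x)=\nabla\mathcal F_V(x)$ the corresponding gradient of $L$. The function $\mathcal F_V$ is convex, and $\mathrm{Lip}(A)\le\mathrm{Lip}(\nabla L)$. By strong convexity and Lemma 6, $w_j(x)\in L^2$ and $A(x)$ are bounded and continuous in $(x,V)$.

Let $g$ be an independent standard Gaussian in $\mathbb H$. For $\eta>0$, put $x=G+\eta g$ and
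$$H=\mathbb E\nabla^2\mathcal F_V(x)=\eta^{-1}\mathbb E[A(x)\otimes g].$$
Consider the continuous map
$$(Q,V)\longmapsto\Big(\frac1p\sum_j\mathbb E[w_j(x)w_j(x)^\top],\ \Big(\frac1p\langle H_{kl},\Sigma_{kl}\rangle\Big)_{kl}\Big).$$
Both components are positive semidefinite and bounded uniformly in $(Q,V,\eta)$. The second is diagonal in case (b). Brouwer's theorem gives a fixed point. At that point, Gaussian integration by parts yields $\mathbb E\langle A(x)_k,Z_k^l\rangle=p(VQ^{1/2})_{kl}$. A subsequential limit as $\eta\to0$ solves (8).

**Matched pairs.** Fix a solution. For random square-integrable functions $w_j'(\omega)$, put
$$Q'=\frac1p\sum_j\mathbb E[w_j'w_j'^\top],\qquad C=\frac1p\sum_j\mathbb E[w_j'w_j^{\star\top}].$$
Say that $G'$ is *matched* to $w'$ if $(G',G)$ is jointly centred Gaussian, with $\operatorname{Cov}G'=Q'\odot\Sigma$ and $\operatorname{Cov}(G',G)=C\odot\Sigma$.

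**Lemma 7.** *If $w'$ is a function of $(G,\omega)$, a matched $G'$ exists. For any matched pair, let $U'=G'+\sum_jT_jw_j'$ and $d^2=\sum_j\mathbb E\|w_j'-w_j^\star\|^2$. Then $\mathbb E\|G'-G\|^2\le\Lambda^3d^2$, and*
$$\mathbb E\Big[L(U^\star)+\langle A^\star,U'-U^\star\rangle+\sum_jr_j(w_j')\Big]\ge J^\star+\frac{d^2}{2\Lambda}.\tag{16}$$

*Proof.* The matrix $\begin{pmatrix}Q'&C\\C^\top&Q\end{pmatrix}$ is positive semidefinite. Hence $C=S'Q^{1/2}$ and $Q'=S'S'^\top+S''S''^\top$ for some $S',S''$. Adding an independent copy of $G(S'')$ to $G(S')$ gives a matched $G'$. The bound on $G'-G$ follows from (13).

Since $A^\star$ is a function of $G$, the value of $\mathbb E\langle A^\star,G'\rangle$ depends only on the law of $(G',G)$. We may compute it in this construction, where (8) gives $p\langle S',VQ^{1/2}\rangle=p\langle V,C\rangle$. Therefore
$$\mathbb E\langle A^\star,U'-U^\star\rangle=\sum_j\mathbb E\,(\xi_j+Vw_j^\star)^\top(w_j'-w_j^\star).$$
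Now (16) follows from (15) and strong convexity. ∎

**Uniqueness.** Take a second solution, marked by tildes. The matrices $C$ with $\begin{pmatrix}\tilde Q&C\\C^\top&Q\end{pmatrix}\succeq0$ form a compact convex set. For each such $C$, couple $(\tilde G,G)$ as above, with cross-covariance $C\odot\Sigma$. The map $C\mapsto p^{-1}\sum_j\mathbb E[\tilde w_jw_j^{\star\top}]$ is a continuous self-map of this set, so it has a fixed point.

At that point, each solution is matched relative to the other. Convexity of $L$ and (16) give both $\tilde J\ge J^\star+d^2/(2\Lambda)$ and $J^\star\ge\tilde J+d^2/(2\Lambda)$. Thus $d=0$, and so $\tilde Q=Q$, $\tilde G=G$ and $\tilde U=U^\star$. Equation (8) then determines $VQ^{1/2}$.

### A.3 A sum rule

**Proposition 8.** *Assume (A1). Let $L\in\mathcal L_{2R}$, not necessarily smooth. Let the $r_j$ be proper, closed and $\Lambda^{-1}$-strongly convex, with domains in $\mathcal D$. For each $j$, let $\mathsf q_j$ be any map from positive semidefinite matrices to positive semidefinite matrices with diagonal at most $R^2$.*

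*There are deterministic $M_j\succeq0$ such that, with*
$$Q_j=\mathsf q_j(M_j),\qquad c_j(w)=\mathbb E_\omega\big[r_j(w)+\tfrac12w^\top M_jw\big]-\tfrac12\langle M_j,Q_j\rangle,$$
*and $G'\sim\mathcal N\big(0,p^{-1}\sum_jQ_j\odot\Sigma\big)$,*
$$\mathbb E\min J=\mathbb E\min_w\Big\{L\Big(G'+\sum_jT_jw_j\Big)+\sum_jc_j(w_j)\Big\}+\tilde O(\varepsilon Kp).\tag{17}$$

*Proof.* We use repeatedly that $p^{-1/2}\le\sqrt{\chi/p}\le\chi/\sqrt p=\varepsilon^4\le1$. Put $\eta=\varepsilon^2$. Take a standard Gaussian $g\in\mathbb H$ and vectors $G^j\sim\mathcal N(0,Q_j\odot\Sigma/p)$, all independent. With $L_\varepsilon$ the Moreau envelope, define
$$\mathcal H_i=\mathbb E\min\Big\{L_\varepsilon\Big(\eta g+\sum_{j\le i}(G^j+T_jw_j)+\sum_{j>i}B_j(\omega_j)w_j\Big)+\sum_{j\le i}c_j(w_j)+\sum_{j>i}r_j(w_j)\Big\}.$$
The first $i$ weights are functions and the others are vectors. Uniformly in $U$,
$$|L_\varepsilon(U+\eta g)-L(U)|\lesssim\varepsilon Kp+\eta\sqrt{Kp}\,\|g\|.$$
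So $\mathcal H_0$ and $\mathcal H_p$ are within $\tilde O(\varepsilon Kp)$ of the two expectations in (17). It suffices to choose $M_i$ successively so that $|\mathcal H_i-\mathcal H_{i-1}|\lesssim\varepsilon K$.

**The cavity function.** Delete unit $i$, replace $\eta g$ by $x$, and call the resulting minimum $F(x)$. This function is convex, and its gradient lies in $\mathcal B_{2R}$ and is $\varepsilon^{-1}$-Lipschitz. It depends on a standard Gaussian vector $z$, made of $(\omega_j)_{j>i}$ and a vector generating $\sum_{j<i}G^j$. Set
$$\bar F(x)=\mathbb E_gF(x+\eta g),\qquad\bar A=\nabla\bar F(0),\qquad H=\nabla^2\bar F(0),$$
$$\mathcal R(x)=\bar F(x)-\bar F(0)-\langle\bar A,x\rangle,\qquad\tilde M_{kl}=\frac1p\langle H_{kl},\Sigma_{kl}\rangle.$$
We choose $M_i=\mathbb E\tilde M$, which involves only earlier choices.

For $w\in\mathcal D$, write $b(w)=B_i(\omega_i)w$, and let $v_w=p^{-1/2}\phi(\omega_i)\operatorname{diag}(w)$ be its centred part. Then $w^\top\tilde Mw=\langle H,\operatorname{Cov}v_w\rangle$, so $\tilde M\succeq0$ and $\|\tilde M\|_{\rm op}\lesssim\varepsilon^{-1}$. By (A1), the Jacobian of $v_w$ in $\omega_i$ satisfies
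$$\|Dv_w\|_{\rm op}\lesssim\sqrt{\chi/p},\qquad\|Dv_w\|\lesssim\sqrt K.\tag{18}$$
Also $\|b(w)\|\le\beta\|w\|_\infty$, where $\beta=p^{-1/2}\|m_i+\phi(\omega_i)\|$ and $\mathbb E\beta^2\lesssim K$.

**Inserting a true unit.** We make four approximations, each uniform over $w\in\mathcal D$.

*(i) Averaging over $g$.* The map $g\mapsto F(\eta g+b(w))-F(\eta g)$ is $\varepsilon R\beta$-Lipschitz, with mean $\langle\bar A,b(w)\rangle+\mathcal R(b(w))$. Lemma 9, with modulus $\tilde O(\beta\sqrt{Kp})$, bounds the expected supremum of the deviation by $\tilde O(\varepsilon K)$.

*(ii) Averaging over $\omega_i$.* Since $\mathcal R\ge0$ has an $\varepsilon^{-1}$-Lipschitz gradient, $\sqrt{\mathcal R}$ is $\varepsilon^{-1/2}$-Lipschitz. Hence $Y_w=\sqrt{\mathcal R(b(w))}$ is $\tilde O(\varepsilon^{7/2})$-Lipschitz in $\omega_i$, with mean $\tilde O(\sqrt{K/\varepsilon})$ and modulus $\beta/\sqrt\varepsilon$. Lemma 9 bounds its uniform deviation in $L^2$ by $\tilde O(\varepsilon^{7/2}\sqrt K)$. Expanding the square gives
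$$\mathbb E\sup_w|\mathcal R(b(w))-\mathbb E_{\omega_i}\mathcal R(b(w))|\lesssim\varepsilon^3K.$$

*(iii) Computing the average.* We have $\|b(w)-v_w\|\lesssim\sqrt{K/p}$ and $\|\nabla\mathcal R(x)\|\le\|x\|/\varepsilon$. Replacing $b(w)$ by $v_w$ thus changes $\mathbb E_{\omega_i}\mathcal R$ by $\tilde O(\varepsilon^3K)$. Lemma 10 and (18) give
$$\big|\mathbb E_{\omega_i}\mathcal R(v_w)-\tfrac12w^\top\tilde Mw\big|\lesssim\frac{K\sqrt{\chi/p}}{\varepsilon\eta}\le\varepsilon K.$$

*(iv) Averaging over $z$.* Apply Lemma 11 to the cavity problem at two values of $z$. Its weights lie in $\mathcal D$ and its dual variable $A=\nabla F(x)$ lies in $\mathcal B_{2R}$. Cauchy–Schwarz in each column gives
$$\|\Delta\mathsf B\,w\|^2+\|\Delta\mathsf B^*A\|^2\le5R^2\sum_{j>i}\|\Delta\phi(\omega_j)\|^2\le5R^2\chi\|\Delta z\|^2.$$
By (13), the Gaussian offset changes by at most $R\sqrt\chi\,\|\Delta z\|$. So $\nabla F(x)$ is $\tilde O(\sqrt\chi/\varepsilon)$-Lipschitz in $z$, uniformly in $x$. By (22), $H$ is $\tilde O(\sqrt\chi/\varepsilon^3)$-Lipschitz in Frobenius norm.

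By (13), $\|\operatorname{Cov}v_w\|\lesssim\sqrt{K\chi/p}$. Lemma 9, applied to $\langle H,\operatorname{Cov}v_w\rangle$ with modulus $\tilde O(K/\varepsilon)$, yields
$$\mathbb E\sup_w|w^\top(\tilde M-M_i)w|\lesssim\frac{K\chi}{\varepsilon^3\sqrt p}=\varepsilon K.$$

Since $\mathcal H_{i-1}=\mathbb E\min_w\{F(\eta g+b(w))+r_i(w)\}$, these four estimates show that
$$\mathcal H_{i-1}=\mathbb E\bar F(0)+\mathbb E\min_{w\in\mathcal D}\big\{r_i(w)+\langle\bar A,B_i(\omega)w\rangle+\tfrac12w^\top M_iw\big\}+\tilde O(\varepsilon K).\tag{19}$$

**Inserting a surrogate unit.** Put $y=\eta g+G^i$. For functions $w$ with values in $\mathcal D$, (12) gives $\|T_iw\|\lesssim\sqrt{K/p}$. Moreover $\mathbb E\|\nabla F(y)-\bar A\|\lesssim\varepsilon\sqrt{Kp}+\sqrt K/\varepsilon$. Consequently,
$$\mathbb E\sup_w|F(y+T_iw)-F(y)-\langle\bar A,T_iw\rangle|\lesssim\varepsilon K.$$
By (13), $G^i$ is a linear image of a standard Gaussian satisfying the bounds (18). Lemma 10 gives
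$$\mathbb EF(y)=\mathbb E\bar F(0)+\tfrac12\langle M_i,Q_i\rangle+\tilde O(\varepsilon K).$$
The middle term cancels the constant in $c_i$. The remaining minimisation is pointwise in $\omega$, so $\mathcal H_i$ also equals the right side of (19). ∎

### A.4 From the sum rule to the law

Take $\psi\in\mathcal L_R$, and convex functions $\psi_j$ on $\mathbb R^K$ with subgradients in $\mathcal D$. For $s\in[0,1]$, put
$$\Psi(W)=\psi(U(W))+\sum_j\psi_j(w_j),\qquad\Psi^\star=\mathbb E\Big[\psi(U^\star)+\sum_j\psi_j(w_j^\star)\Big],$$
$$E_s=\mathbb E\min_{W\in\mathcal D^p}(J+s\Psi).$$
Proposition 8 applies to $L+s\psi$ and to $r_j+s\psi_j$ restricted to $\mathcal D$. We claim that
$$|E_s-J^\star-s\Psi^\star|\lesssim(\varepsilon+s^2)Kp.\tag{20}$$

**Upper bound.** Let $w_j'=\Pi w_j^\star$ and choose the constant rule $\mathsf q_j=\mathbb E[w_j'w_j'^\top]$. Realise the Gaussian in (17) as one matched to $w'$, and use $w'$ as a competitor. The terms containing $M_j$ cancel in expectation. By Lemmas 6 and 7 and (12), the remaining terms total at most $J^\star+s\Psi^\star+\tilde O(K)$.

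**Lower bound.** For $M\succeq0$, define
$$w_j^M(\omega)=\arg\min_{w\in\mathcal D}\big\{r_j(w)+\xi_j(\omega)^\top w+\tfrac12w^\top Mw\big\},\qquad\mathsf q_j(M)=\mathbb E[w_j^Mw_j^{M\top}].$$
Take the $M_j$ supplied by Proposition 8 for this rule. Put $w_j'=w_j^{M_j}$ and realise $G'$ as matched to $w'$. Let $w$ be the minimiser in (17), and set $U=G'+\sum_jT_jw_j$. Convexity gives
$$L(U)\ge L(U^\star)+\langle A^\star,U'-U^\star\rangle+\sum_j\mathbb E_\omega\,\xi_j^\top(w_j-w_j').$$
Optimality of $w_j'$, together with $\mathbb E\,w_j'^\top M_jw_j'=\langle M_j,Q_j\rangle$, gives
$$\mathbb E\big[r_j(w_j)+\xi_j^\top(w_j-w_j')+\tfrac12w_j^\top M_jw_j\big]-\tfrac12\langle M_j,Q_j\rangle\ge\mathbb E\,r_j(w_j')+\frac{\mathbb E\|w_j-w_j'\|^2}{2\Lambda}.$$
Add these inequalities and use (16). The expected objective, without its perturbation, is at least $J^\star+e^2/(2\Lambda)$, where
$$e^2=\sum_j\mathbb E\big(\|w_j-w_j'\|^2+\|w_j'-w_j^\star\|^2\big).$$
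By Lemma 7 and (12), $\mathbb E\|U-U^\star\|^2\lesssim e^2$. The perturbation therefore contributes at least $s\Psi^\star-\tilde O(se\sqrt{Kp})$. Minimising over $e$ proves (20).

**The true problem.** Both $L(U(W))$ and $\Psi(W)$ are $\Xi$-Lipschitz in $W$, where
$$\Xi^2=2R^2p\sum_k(1+\|\Phi_k\|_{\rm op}^2),\qquad\mathbb E\,\Xi^2\lesssim Kp.$$
This is a sum over learners, so no union bound over $k$ is needed. Strong convexity and the competitor $\Pi\hat W$ give
$$-\tfrac12\Lambda s^2\Xi^2\le\min_{\mathcal D^p}(J+s\Psi)-J(\hat W)-s\Psi(\hat W)\le2\,\Xi\,\|\hat W-\Pi\hat W\|.$$
By Lemma 6, $|E_s-\mathbb E\min J-s\,\mathbb E\Psi(\hat W)|\lesssim s^2Kp+K$. Comparison with (20) at $s=0$ proves (9). Comparison at $s=\sqrt\varepsilon$ then gives
$$|\mathbb E\Psi(\hat W)-\Psi^\star|\lesssim\sqrt\varepsilon\,Kp.\tag{21}$$

**Wasserstein bounds.** By Lemma 6, (21) remains true when all predictions and weights are projected by $\Pi$. Take all $\psi_j=0$ and apply Lemma 12 on $\mathcal B_R$. This bounds $\mathsf W_2^2(\Pi\hat U,\Pi U^\star)$.

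Next take $\psi=0$, and let each $\psi_j$ nearly attain the supremum in Lemma 12 for $(\Pi\hat w_j,\Pi w_j^\star)$. Apply (21) separately to the indices with positive and with negative discrepancy, setting the other $\psi_j$ to zero. This bounds $\sum_j\mathsf W_2^2(\Pi\hat w_j,\Pi w_j^\star)$. Removing the projections by Lemma 6 proves (10).

**Concentration.** Apply Lemma 11 to (7) at two values of $G$. It gives $\|\Delta w^\star\|^2\le2\Lambda^2\sqrt{Kp}\,\|\Delta G\|$. Write $G=(Q\odot\Sigma)^{1/2}z$. By (12) and (13),
$$\|\Delta U^\star\|/\sqrt{Kp}\lesssim\varepsilon^2(1+\|\Delta z\|).$$
By Gaussian isoperimetry, with probability at least $1-2e^{-t^2/2}$, the point $z$ is within distance $t$ of both the set where $f(U^\star)$ is at most its median and the set where it is at least its median. Hence $\mathbb E|f(U^\star)-\mathbb Ef(U^\star)|\lesssim\varepsilon^2\sqrt{Kp}$. With (10), this proves (11) and completes the proof of Theorem 3. ∎

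### A.5 Toolbox

Below, $z$ is a standard Gaussian vector of any dimension.

**Lemma 9.** *Let $Y_w(z)$, $w\in\mathcal D$, be $a$-Lipschitz in $z$. Suppose it has modulus $\Upsilon$, meaning $|Y_w-Y_{w'}|\le\Upsilon(z)\|w-w'\|_\infty$. Then*
$$\Big\|\sup_w|Y_w-\mathbb EY_w|\Big\|_{L^2}\lesssim a\sqrt K+p^{-2}\|\Upsilon\|_{L^2}.$$

*Proof.* Use Gaussian concentration and a union bound on the grid of spacing $R/p^2$, which has $(2p^2+1)^K$ points. ∎

**Lemma 10.** *Let $\nabla F$ be $\varepsilon^{-1}$-Lipschitz and $\bar F=\mathbb E_gF(\cdot+\eta g)$. For two such functions,*
$$\|\nabla^2\bar F_1(0)-\nabla^2\bar F_2(0)\|\le\eta^{-1}\sup_x\|\nabla F_1(x)-\nabla F_2(x)\|.\tag{22}$$
*If $v(z)$ is centred and Lipschitz, with $\|Dv\|_{\rm op}\le a$ and $\|Dv\|\le b$, then*
$$\big|\mathbb E\bar F(v)-\bar F(0)-\tfrac12\langle\nabla^2\bar F(0),\operatorname{Cov}v\rangle\big|\le\frac{ab^2}{\varepsilon\eta}.$$

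*Proof.* We have $\nabla^2\bar F(0)=\eta^{-1}\mathbb E[\nabla F(\eta g)\otimes g]$, so (22) is Bessel's inequality. Applied to translates, it shows that $\nabla^2\bar F$ is $(\varepsilon\eta)^{-1}$-Lipschitz in Frobenius norm.

Let $z_s=sz+\sqrt{1-s^2}\,z'$, with $z'$ an independent copy. The classical identity $\operatorname{Cov}(f(z),h(z))=\int_0^1\mathbb E\langle\nabla f(z),\nabla h(z_s)\rangle\,ds$ gives
$$\mathbb E\bar F(v)-\bar F(0)=\int_0^1\!\!\int_0^1t\,\mathbb E\big\langle\nabla^2\bar F(tv(z)),Dv(z_s)Dv(z)^\top\big\rangle\,ds\,dt.$$
Replacing the Hessian by its value at zero produces the covariance term. The error is as stated, because $\|Dv(z_s)Dv(z)^\top\|\le ab$ and, by the Poincaré inequality, $\mathbb E\|v\|\le b$. ∎

**Lemma 11.** *Let $L$ be convex and differentiable, with $L^*$ $e$-strongly convex for some $e\ge0$. Let $\mathsf r$ be proper, closed and $\Lambda^{-1}$-strongly convex on a Hilbert space. Let $w$ minimise $L(x+\mathsf Bw)+\mathsf r(w)$, and put $A=\nabla L(x+\mathsf Bw)$. Under any change of $(x,\mathsf B)$,*
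$$e\|\Delta A\|^2+\Lambda^{-1}\|\Delta w\|^2\le\langle\Delta x+\Delta\mathsf B\,w,\Delta A\rangle-\langle\Delta\mathsf B^*A,\Delta w\rangle.$$

*Proof.* Optimality gives $x+\mathsf Bw\in\partial L^*(A)$ and $-\mathsf B^*A\in\partial\mathsf r(w)$. Add the two strong monotonicity inequalities. The terms $\pm\langle(\mathsf B+\Delta\mathsf B)\Delta w,\Delta A\rangle$ cancel. ∎

**Lemma 12.** *Let $X,Y$ take values in a compact convex set $\mathcal K$. Let $\Delta=\sup|\mathbb E\psi(X)-\mathbb E\psi(Y)|$ over finite convex $\psi$ with subgradients in $\mathcal K$. Then $\mathsf W_2^2(X,Y)\le4\Delta$.*

*Proof.* By Kantorovich duality, the maximum of $\mathbb E\langle X,Y\rangle$ over couplings is the infimum of $\mathbb Ef(X)+\mathbb Eh(Y)$ over continuous $f,h$ with $f(x)+h(y)\ge\langle x,y\rangle$ on $\mathcal K^2$. For such a pair, $\psi(x)=\max_{y\in\mathcal K}\{\langle x,y\rangle-h(y)\}$ is admissible and $\psi\le f$ on $\mathcal K$. Thus
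$$\mathbb Ef(X)+\mathbb Eh(Y)\ge\mathbb E[\psi(Y)+h(Y)]-\Delta\ge\mathbb E\|Y\|^2-\Delta.$$
For $h=\frac12\|\cdot\|^2$ we have $\psi=h$ on $\mathcal K$, so $\mathbb E\|X\|^2\le\mathbb E\|Y\|^2+2\Delta$. Now expand $\mathbb E\|X-Y\|^2$. ∎

## Appendix B. Proofs of the remaining statements

**Theorem 1.** Take $\omega=(\omega^1,\dots,\omega^K)$, $\phi_k(\omega)=\sigma(X\omega^k)$, $m_j=0$ and $r_j=\frac\lambda2\|\cdot\|^2$. This is case (b), with $\chi=\Lambda^2$. Put $\lambda_k=\lambda+V_{kk}$.

Among functions with $(\sum_jT_jw_j)_k=h_k$, the minimum of $\sum_j\mathbb E_\omega w_{jk}^2$ is $\|h_k\|_\Gamma^2$. It is attained at $w_{jk}=p^{-1/2}\phi_k^\top\Gamma^+h_k$. Given $G$, these functions are centred and independent across $k$. So the first equation of (8) forces $Q=\operatorname{diag}(\tau_k^2)$, and $G_k=\tau_kZ_k^k$.

For $l\ne k$, the vector $Z_k^l$ is independent of $G$, so the off-diagonal equations hold automatically. Hence (7)–(8) are exactly (3)–(4), and Theorem 3 applies. The argument works for any centred $\Lambda$-Lipschitz feature map with covariance $\Gamma$. ∎

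**Corollary 2.** We first linearise the kernel, in the spirit of El Karoui (2010). Let $(c_{im})_m$ be the coefficients of $t\mapsto\sigma(\|x_i\|t)$ in the orthonormal Hermite basis. They vanish for even $m$, and they lie within $\mathrm{Lip}(\sigma)\delta$ of those of $\sigma$ in $\ell^2$. We have
$$\Gamma_{ii'}=\sum_mc_{im}c_{i'm}\Big(\frac{\langle x_i,x_{i'}\rangle}{\|x_i\|\|x_{i'}\|}\Big)^m.$$
The term $m=1$ is $\kappa_1^2XX^\top+\tilde O(\delta)$ in operator norm. The remainder has diagonal entries $\kappa_*^2+\tilde O(\delta)$ and off-diagonal entries $\tilde O(\delta^3)$. With $\Gamma'=\kappa_1^2XX^\top+\kappa_*^2I$, this gives
$$\gamma:=\|\Gamma-\Gamma'\|_{\rm op}\lesssim\min(1,\delta+N\delta^3).$$

The true features and Gaussian features of covariance $\Gamma$ have the same surrogate. It remains to compare $\Phi_k=\Gamma^{1/2}Y_k$ with $\Phi_k'=\Gamma'^{1/2}Y_k$, where the $Y_k$ have i.i.d. $\mathcal N(0,1/p)$ entries. We have $\|\Delta\Phi_k\|_{\rm op}\le\sqrt\gamma\,\|Y_k\|_{\rm op}$. In both problems, optimality gives $\|\hat W_k\|\lesssim\sqrt p\,\|Y_k\|_{\rm op}$. Lemma 11 therefore gives $\mathbb E\|\Delta\hat W\|^2\lesssim\sqrt\gamma Kp$.

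When $\|Y_k\|_{\rm op}\le C\Lambda$, we have $\|\Delta\hat U_k\|\lesssim\|\Delta\hat W_k\|+\sqrt{\gamma p}$. Otherwise we use $\|\Delta\hat U_k\|\lesssim\sqrt p\,\|Y_k\|_{\rm op}^2$, whose contribution to the second moment is exponentially small in $p$. Summing over $k$ gives $\mathbb E\|\Delta\hat U\|^2\lesssim\sqrt\gamma Kp+K$. ∎

**Corollary 4.** The conjugates $r_j$ satisfy (A3)(a), and $L=\rho^*(-\,\cdot)$ satisfies (A2). Problem (6) is the Fenchel dual of the problem defining $\hat\Theta$. Since $(r_j+\frac12\langle\cdot,V\cdot\rangle)^*=\ell_V(y_j,\cdot)$, problem (7) is the dual of the one defining $\Theta^\star$. Hence $\hat\Theta=\nabla\rho^*(-\hat U)$ and $\Theta^\star=\nabla\rho^*(-U^\star)$. The map $\nabla\rho^*$ is $\Lambda$-Lipschitz, so (10) gives the claim. ∎

**Proposition 5.** Let $K=4q$, $p=16q^2$ and $\Lambda=\log p$. Use $q$ training points, $2q^2$ auxiliary points and $p$ test points. Take $\omega\in\mathbb R^N$, $\phi(\omega)=(\omega,\dots,\omega)$ and $m_j=0$, so that $\chi=K=\sqrt p$.

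Split the learners into two groups of size $2q$. Let $r_j=\frac12\|\cdot\|^2$ on $\{1\}^{2q}\times[-\Lambda,\Lambda]^{2q}$, and $+\infty$ elsewhere. Let $Y\in\mathbb R^{q\times2q}$ list the mean prediction of the first group on the auxiliary points. Let $P\in\mathbb R^{q\times2q}$ contain the predictions of the second group on the training points. Define
$$L(U)=\sum_{k=1}^{2q}h(P_k-\sqrt q\,Y_k),\qquad h(x)=\max_{\|a\|\le\sqrt p}\big\{\langle a,x\rangle-\tfrac12\|a\|^2\big\}.$$
This loss is smooth and convex. The columns of its gradient have norm at most $\sqrt{p/2}$ in the first group and $\sqrt p$ in the second. So (A1)–(A3) hold.

*The true predictions.* The first group has all weights equal to one, so $Y$ is standard Gaussian. It is independent of the training design $\Phi\in\mathbb R^{q\times p}$, which has i.i.d. $\mathcal N(0,1/p)$ entries. Consider the ridge solution
$$W^\circ=\sqrt q\,\Phi^\top(I+\Phi\Phi^\top)^{-1}Y.$$
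With probability tending to one, all its residuals have norm at most $2q<\sqrt p$. With probability tending to one, its entries also have conditional variance at most one given $\Phi$, and lie in $[-\Lambda,\Lambda]$. On these events, $W^\circ$ is the weight matrix of the second group.

Since $\|\Phi\Phi^\top-I\|_{\rm op}\to0$, we have $\|W^\circ\|^2=(\frac12+o(1))q^3$ in probability. The test design is an independent $p\times p$ matrix with $\mathcal N(0,1/p)$ entries. Thus, with probability tending to one, the test block of the second group has rank at most $q$ and squared norm $(\frac12+o(1))q^3$.

*The surrogate predictions.* The gradient $A^\star$ vanishes on the test points. By (15), $w_j^\star$ does not depend on the test coordinates of $\omega$, so $U^\star=G$ on those points.

Apply a signed permutation to the second group, and the same signed permutation to the columns of $Y$ by an orthogonal change of the auxiliary coordinates. This preserves $L$, the $r_j$ and the law of $\omega$, and hence maps solutions of (8) to solutions. By uniqueness, the block of $Q$ for the second group is $t^2I$ for some $t\ge0$. Its test block is therefore $tZ$, where $Z\in\mathbb R^{p\times2q}$ is standard Gaussian. All singular values of $Z$ are $(1+o(1))\sqrt p$ with probability tending to one.

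*Comparison.* Under any coupling, the Eckart–Young theorem and the triangle inequality show that, with probability tending to one, the two test blocks are at distance at least
$$\max\Big\{\tfrac12t\sqrt{qp},\ \tfrac12q^{3/2}-2t\sqrt{qp}\Big\}\ge\tfrac1{10}q^{3/2}.$$
Since $Kp=64q^3$, the proposition follows. ∎
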